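# Sparse Approximate Roots of Walk-Summable Precision Matrices: The Square Root Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-root graphical lasso represents a precision matrix as the $k$-th power of a sparse positive definite matrix. In this paper, we determine how sparse such a root can be when its $k$-th power must match a $p\times p$ walk-summable precision matrix to relative spectral error $\varepsilon$. For fixed $k>1$, small $\varepsilon$ and large condition number $\kappa$, the average number of non-zero entries per row, in the worst case over all dimensions, is of exact order $\varepsilon^{-2}\log\kappa$ if $k<2$, $\varepsilon^{-2}\log^2\kappa$ if $k=2$, and $\varepsilon^{-2}\kappa^{1-2/k}$ if $k>2$. Whatever its condition number, a walk-summable matrix has an approximate square root with $O(\varepsilon^{-2}p\log^2p)$ non-zero entries. In contrast, for each $k>2$ there are tree models that require order $p^2$ entries already at $\varepsilon=1/2$.

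*Keywords:* Gaussian Graphical Model, Matrix root, M-matrix, Spectral sparsification, Walk-summability.

## 1. Introduction

Sparsity is the usual device for estimating a precision matrix $\Omega$ in high dimensions, most notably through the graphical lasso (Friedman et al. 2008). Avagyan et al. (2017) move the sparsity from $\Omega$ to its $k$-th root. Their r-glasso method applies the graphical lasso to the $k$-th root of the sample covariance matrix, obtains a sparse positive definite matrix $\widehat\Gamma$, and returns $\widehat\Gamma^k$. On empirical grounds they recommend $k=2$.

Their convergence rate depends on the number of non-zero entries of $\Omega^{1/k}$. However, the root of a sparse matrix can be full. In their AR(1) example, all $p^2$ entries of $\Omega^{1/k}$ are non-zero for every $k>1$. The method only needs some sparse matrix whose $k$-th power is close to $\Omega$. It is therefore natural to ask whether such a matrix exists, and how the answer depends on $k$.

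We study this question for walk-summable models (Malioutov et al. 2006). This class contains all tree models, all diagonally dominant models and all models with non-negative partial correlations.

The closest earlier work belongs to spectral graph theory. For $k=1$, the theorem of Batson et al. (2012) gives relative error $\varepsilon$ with $O(p/\varepsilon^2)$ entries. For diagonally dominant matrices, Lee et al. (2015) and Kyng and Sachdeva (2016) construct sparse approximate Cholesky factors, which are triangular rather than symmetric. Cheng et al. (2014, 2015) approximate fractional powers of such matrices by products of sparse factors. Their guarantee is closeness to $\Omega^{1/k}$, which is not preserved by taking $k$-th powers. Indeed, sparsifying $\Omega^{1/k}$ directly and then bounding the error of the power gives only $O(p\kappa^{1-1/k}/\varepsilon^2)$ entries, where $\kappa$ is the condition number. Finally, polynomial approximation (Benzi and Razouk 2007) gives, on general graphs of bounded degree, a bound exponential in $\sqrt\kappa$. We are not aware of earlier near-linear bounds for positive definite roots of ill-conditioned matrices in this class, or of matching lower bounds.

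In this paper, we find the worst-case order in $\kappa$ and $\varepsilon$ for every $k>1$, when $\kappa$ is large and $\varepsilon$ is small. The dependence on $\kappa$ is polylogarithmic for $k\le2$ and polynomial for $k>2$. For $k=2$ we also obtain a near-linear bound that does not involve $\kappa$. Thus, the square root is the largest root for which every walk-summable model has an approximate representation of near-linear size. These results concern approximation, and no sample is involved.

The manuscript proceeds as follows. Section 2 defines approximate roots. Section 3 states the results. Section 4 presents the models that give the lower bounds. Section 5 concludes. Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## 2. Approximate *k*-root framework

We first fix the notation. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. We write $\|x\|_A=(x^TAx)^{1/2}$, and $A\preceq B$ if $B-A$ is positive semidefinite. The number of non-zero entries of $A$ is $\mathrm{NZ}(A)$, and $\mathbf e_i$ is the $i$-th coordinate vector. A scalar added to a matrix stands for a multiple of $I$. An M-matrix is a symmetric positive definite matrix with non-positive off-diagonal entries.

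Throughout, $k>1$ is real and $t=1/k$. The positive constants $c,C,\varepsilon_0,\kappa_0$ depend only on $k$, and $c,C$ may change from line to line.

A symmetric positive definite matrix $\Gamma$ is an *$\varepsilon$-approximate $k$-root* of a positive definite matrix $\Omega$ if

$$e^{-\varepsilon}\Omega\preceq\Gamma^k\preceq e^{\varepsilon}\Omega. \tag{1}$$

We denote by $s_k(\Omega,\varepsilon)$ the smallest value of $\mathrm{NZ}(\Gamma)$ among all such $\Gamma$.

Condition (1) says that the variance of every linear combination of the variables is correct within a factor $e^\varepsilon$. For $\varepsilon\le1$, it implies that the entropy loss of $\Gamma^k$ is at most $p\varepsilon^2$. By the Kantorovich inequality, it also implies that the minimum-variance portfolio computed from $\Gamma^k$ has at most $\cosh^2\varepsilon$ times the optimal variance.

Let $\bar\Omega$ have the diagonal of $\Omega$ and off-diagonal entries $-|\Omega_{ij}|$. We consider two assumptions:

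A1: $\Omega$ is walk-summable, that is, $\bar\Omega$ is positive definite.

A2: $\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)\le\kappa$, where $\kappa\ge2$.

Every M-matrix satisfies A1. Note that $\Omega$ itself is not required to be sparse.

We use two standard facts about positive definite matrices (Bhatia 1997). The first is the Löwner–Heinz inequality: if $A\preceq B$ and $0\le r\le1$, then $A^r\preceq B^r$ and $B^{-r}\preceq A^{-r}$. The second is

$$A^t=c_t\int_0^\infty\left(I-u(A+u)^{-1}\right)u^{t-1}\,du,\qquad c_t=\frac{\sin\pi t}{\pi}. \tag{2}$$

If $\Omega$ is an M-matrix with a connected graph, then $(\Omega+u)^{-1}$ has positive entries, and (2) shows that $\Omega^t$ has no zeros. After alternating the signs of the variables, this applies to the AR(1) example.

To see why it is not enough to approximate $\Omega^t$, take $\Omega=\mathrm{diag}(1,\delta)$ and let $\Gamma$ be $\Omega^t$ with off-diagonal entries $\eta\delta^{t/2}$. Then $\Gamma$ is within relative error $\eta$ of $\Omega^t$. However, as $\delta\to0$, the entry $(\Gamma^k)_{22}$ is of order at least $\eta^2\delta^t$, which is much larger than $\Omega_{22}=\delta$.

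## 3. Root Parameter Selection

The cost of choosing the root $k$ is described by

$$\psi_k(\kappa)=\begin{cases}\log\kappa,&1<k<2,\\ \log^2\kappa,&k=2,\\ \kappa^{1-2/k},&k>2.\end{cases}$$

**Theorem 1.**

*(a) Under A1 and A2, for $0<\varepsilon\le1$,*
$$s_k(\Omega,\varepsilon)\le C\,p\,\psi_k(\kappa)/\varepsilon^2.$$

*(b) For all $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, there are M-matrices of arbitrarily large dimension $p$ that satisfy A2 and*
$$s_k(\Omega,\varepsilon)\ge c\,p\,\psi_k(\kappa)/\varepsilon^2.$$
*If $k>2$, then in every even dimension some M-matrix satisfying A2 has $s_k(\Omega,\varepsilon)\ge c\min\{p^2,\,p\,\psi_k(\kappa)/\varepsilon^2\}$.*

The next theorem removes the assumption A2.

**Theorem 2.**

*(a) Under A1 alone, for $p\ge2$ and $0<\varepsilon\le1$,*
$$s_2(\Omega,\varepsilon)\le C\,p\log^2p/\varepsilon^2.$$

*(b) For $p=2^J$ with $J\ge2$, there is an M-matrix with $s_2(\Omega,\varepsilon_0)\ge c\,p\log p$.*

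*(c) For $k>2$ and every even $p$, there is an M-matrix whose graph is a tree of maximum degree at most three and for which $s_k(\Omega,1/2)\ge c\,p^2$.*

Finally, sparsity of $\Omega$ cannot replace A1 in Theorem 2(a).

**Theorem 3.** *For every $k>1$ and infinitely many $p$, there is a positive definite matrix $\Omega$ with at most five non-zero entries per row such that $s_k(\Omega,\varepsilon_0)\ge c\,p^2/\log^2p$.*

## 4. Worst-Case Study

### 4.1. Considered models

Two of the models use the following graph. Let $H$ be a finite connected $D$-regular graph of girth at least $D$, which exists for every $D\ge3$ (Erdős and Sachs 1963). Fix a vertex $o$ of $H$. The vertices of a new graph $\mathcal G$ are the edge sets $\omega$ of $H$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(\omega)$. We join $\omega$ to $\omega\triangle\{a\}$ for each edge $a$ incident to $v(\omega)$.

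The graph $\mathcal G$ is $D$-regular. It is the mod 2 homology cover of $H$, whose Hamming metric was used by Arzhantseva et al. (2012) to construct embeddings into Hilbert space. We denote its number of vertices by $N$ and its adjacency matrix by $A_{\mathcal G}$, and we put $L_{\mathcal G}=I-A_{\mathcal G}/D$.

- *Model* 1 (pendant leaves, $k>2$). Let $L$ be the Laplacian of a connected weighted graph on $m$ vertices, with non-zero eigenvalues in $[g,1]$. For $0<\delta\le g$, let
$$\Omega=\begin{pmatrix}L+2\delta I&-\delta I\\-\delta I&2\delta I\end{pmatrix}.$$

- *Model* 2 (covering graph, $k=2$). For $J\ge1$ and $\delta=2^{-J-1}$, let $\Omega=L_{\mathcal G}+\delta I$.

- *Model* 3 (covering graph with graded leaves, $k<2$). With the same $\delta$, let $K(s)$ be the matrix of the quadratic form
$$(s+\delta)y_0^2+\sum_{j=1}^J2^{-j}\left(y_0-2^{-j/2}y_j\right)^2,$$
and let $\Omega=L_{\mathcal G}\otimes\mathbf e_0\mathbf e_0^T+I_N\otimes K(0)$.

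- *Model* 4 (hierarchical structure, $k=2$). For $p=2^J$, let $P_j$ average over consecutive blocks of size $2^j$, and let $\Omega=\frac14I-\frac34\sum_{j=1}^J4^{-j}P_j$.

- *Model* 5 (butterfly structure, any $k$). Let $m=2^r$ with $r\ge2$, and let $F_l=I_{2^{l-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{r-l}}$. Put $\theta_0=\theta_r=1$ and $\theta_l=\theta>0$ otherwise. Let $\Omega$ be the matrix of the form
$$\frac{\|x_0\|^2+\|x_r\|^2}{r}+\sum_{l=1}^r\|\theta_lx_l-\theta_{l-1}F_lx_{l-1}\|^2,\qquad x_l\in\mathbb R^m.$$

### 4.2. Discussion of results

Model 1 explains the threshold. Each leaf has a single neighbour in $\Omega$. In the exact root, however, the leaves interact with the average of the whole core, with strength of order $\delta^{1/k}$. Condition (1) tolerates deviations from this uniform interaction only of order $\varepsilon\delta^{1/2}$. When $k>2$, the tolerance is much smaller than the interaction, so the root must have many entries.

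The lower bounds hold for every positive definite $\Gamma$. In particular, they hold for the matrix $\widehat\Gamma$ of the r-glasso, for any sample and any penalty parameter. On the trees of Theorem 2(c), a fit with $k>2$ and $o(p^2)$ non-zero entries cannot satisfy (1) with $\varepsilon=1/2$.

The results have three limitations. The upper bounds do not assert that the r-glasso finds the sparse root. The lower bounds concern (1), and not the weaker requirement of a small entropy loss per variable. Finally, Models 2 and 3 have large degree and very large dimension, so they establish sharpness in $\kappa$ and $\varepsilon$ but not in $p$.

## 5. Conclusions

In this paper, we determine the worst-case sparsity of approximate roots of walk-summable precision matrices, as a function of the condition number and the accuracy. The square root always has an approximation of near-linear size, while each higher root can require a positive fraction of all entries. This gives a structural reason to take $k\le2$, in agreement with the empirical recommendation of Avagyan et al. (2017).

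Two questions remain open. We do not close the gap between $p\log p$ and $p\log^2p$ in Theorem 2, and we do not prove a bound free of $\kappa$ for $1<k<2$.

## Appendix A. Analytical Results: Upper Bounds

We first identify a norm of the perturbation that controls the $k$-th power.

**Lemma 1.** *Let $E$ be symmetric, with $\|\Omega^{-1/2}E\,\Omega^{1/2-t}\|\le\varepsilon/(2k+4)$ and $\varepsilon\le1$. Then $\Gamma=\Omega^t+E$ is an $\varepsilon$-approximate $k$-root of $\Omega$.*

*Proof of Lemma 1:* Put $M=\Omega^t$, $a=k/2$ and $\eta=\varepsilon/(2k+4)$. The hypothesis and its transpose give $\|M^{b-1}EM^{-b}\|\le\eta$ for $b=1-a$ and $b=a$. By the three lines theorem, the same bound holds for all $b\in[1-a,a]$. Taking $b=1/2$ gives $(1-\eta)M\preceq\Gamma\preceq(1+\eta)M$, so $\Gamma$ is positive definite.

Let $\theta_b$ be the least $\theta\ge1$ such that $\theta^{-1}\|M^bx\|\le\|\Gamma^bx\|\le\theta\|M^bx\|$ for all $x$. The Löwner–Heinz inequality gives $\theta_b\le(1-\eta)^{-1/2}$ for $|b|\le1/2$. For $1/2<b\le a$, we have
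$$\Gamma^bx=\Gamma^{b-1}(\Gamma x),\qquad\|M^{b-1}\Gamma x-M^bx\|\le\eta\|M^bx\|.$$
Hence $\theta_b\le\theta_{b-1}/(1-\eta)$. After at most $a+1/2$ steps we obtain $\theta_a^2\le(1-\eta)^{-k-2}\le e^\varepsilon$, which is (1). $\square$

We use the following theorem of Batson et al. (2012). Given finitely many vectors $z_l\in\mathbb R^m$ and $0<\eta<1$, there are weights $\sigma_l\ge0$, at most $Cm/\eta^2$ of them non-zero, such that

$$-\eta Z\preceq\sum_l(\sigma_l-1)z_lz_l^T\preceq\eta Z,\qquad Z=\sum_lz_lz_l^T. \tag{A.1}$$

We apply it to stacked vectors, a device from approximate matrix multiplication (Cohen et al. 2016).

**Lemma 2.** *Suppose that $\Omega^t=\Delta+\sum_lw_lw_l^T$, where $\Delta$ is diagonal and each $w_l$ has at most two non-zero entries. For numbers $a_l>0$, put*
$$U=\sum_la_l\,\Omega^{-1/2}w_lw_l^T\Omega^{-1/2},\qquad V=\sum_la_l^{-1}\Omega^{1/2-t}w_lw_l^T\Omega^{1/2-t}.$$
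*If $\|U\|\|V\|\le Q$ and $Q\ge1$, then some $E$ satisfies the hypothesis of Lemma 1 and $\mathrm{NZ}(\Omega^t+E)\le CQp/\varepsilon^2$.*

*Proof of Lemma 2:* Apply (A.1) to
$$z_l=\left(a_l^{1/2}\Omega^{-1/2}w_l,\ a_l^{-1/2}\Omega^{1/2-t}w_l\right)\in\mathbb R^{2p},\qquad\eta=\frac{\varepsilon}{(2k+4)\sqrt Q},$$
and put $E=\sum_l(\sigma_l-1)w_lw_l^T$. The off-diagonal block of the middle matrix in (A.1) is $\Omega^{-1/2}E\,\Omega^{1/2-t}$. The diagonal blocks of $Z$ are $U$ and $V$. Therefore this off-diagonal block has norm at most $\eta(\|U\|\|V\|)^{1/2}$. The matrix $\Omega^t+E=\Delta+\sum_l\sigma_lw_lw_l^T$ has the stated sparsity. $\square$

*Proof of Theorem 1(a):* The vector $h=\bar\Omega^{-1}\mathbf 1$ has positive entries. Let $\mathcal C$ be the closed convex cone of symmetric matrices $A$ with $A_{ii}h_i\ge\sum_{j\ne i}|A_{ij}|h_j$ for all $i$. As in Boman et al. (2005), each $A\in\mathcal C$ is a non-negative diagonal matrix plus

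$$\sum_{i<j}w_{ij}w_{ij}^T,\qquad w_{ij}=(|A_{ij}|h_ih_j)^{1/2}\left(\frac{\mathbf e_i}{h_i}+\mathrm{sign}(A_{ij})\frac{\mathbf e_j}{h_j}\right). \tag{A.2}$$

In particular, $A$ is a sum of matrices $ww^T$ in which $w$ has at most two non-zero entries.

The Neumann series gives $|(\Omega+u)^{-1}|\le(\bar\Omega+u)^{-1}$ entrywise. Moreover,
$$u(\bar\Omega+u)^{-1}h=h-(\bar\Omega+u)^{-1}\mathbf 1\le h.$$
Thus $I-u(\Omega+u)^{-1}\in\mathcal C$ for all $u>0$.

Rescale $\Omega$ so that its spectrum lies in $[2^{-J},1]$, where $J=\lceil\log_2\kappa\rceil$. Split the integral (2) over $I_0=[1,\infty)$, $I_j=[2^{-j},2^{1-j})$ for $0<j<J$, and $I_J=(0,2^{1-J})$. This gives $\Omega^t=\sum_{j=0}^J\phi_j(\Omega)$, where $\phi_j(\Omega)\in\mathcal C$ and
$$0\le\phi_j(\lambda)\le C2^{-jt}\min(1,2^j\lambda),\qquad2^{-J}\le\lambda\le1.$$

Decompose each $\phi_j(\Omega)$ as above, and give its terms the weight $a_l=b_j2^{-j(1-t)}$, with $b_j>0$ to be chosen. Then
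$$\|U\|\le C\sum_{j=0}^Jb_j,\qquad\|V\|\le C\max_{2^{-J}\le\lambda\le1}\sum_{j=0}^Jb_j^{-1}(2^j\lambda)^{1-2t}\min(1,2^j\lambda).$$

If $t\ge1/2$, take $b_j=1$, so that $\|U\|\le C\log\kappa$. For $t>1/2$, the terms of the second sum decrease geometrically on both sides of $2^j\lambda=1$, and $\|V\|\le C$. For $t=1/2$, we have $\|V\|\le C\log\kappa$.

If $t<1/2$, take $b_j=2^{j(1/2-t)}$. Then both norms are at most $C\kappa^{1/2-t}$.

In each case $\|U\|\|V\|\le C\psi_k(\kappa)$, and Lemmas 1 and 2 conclude the proof. $\square$

*Proof of Theorem 2(a):* First, suppose that $\Omega$ is an M-matrix, and let $M=\Omega^{1/2}$. By (2) and the preceding proof, $M\in\mathcal C$ and its off-diagonal entries are non-positive. Hence $Mh\ge0$. For $i\ne j$, define
$$g_{ij}=|M_{ij}|h_j\left(\frac{\mathbf e_i}{h_i}-\frac{\mathbf e_j}{h_j}\right),\qquad G_i(x)=\sum_{j\ne i}|g_{ij}^Tx|.$$

The next lemma limits the cancellation in the product $Mx$. Its proof applies the Rademacher–Menshov dyadic argument (see Kashin and Saakyan 1989) to truncations of $x$.

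**Lemma 3.** *For all $x$, $\ \sum_iG_i(x)^2\le C\log^2p\;x^T\Omega x$.*

*Proof of Lemma 3:* Write $x=hf$, with products and functions taken entrywise. Then
$$\|Mx\|^2=x^T\Omega x=\sum_{i<j}|\Omega_{ij}|h_ih_j(f_i-f_j)^2+\sum_ih_if_i^2.$$
Consequently, every 1-Lipschitz function $\varphi$ with $\varphi(0)=0$ satisfies

$$\|M(h\varphi(f))\|^2\le x^T\Omega x. \tag{A.3}$$

Since $G_i$ is a seminorm, (A.3) allows us to treat the positive and negative parts of $f$ separately. We therefore assume $f\ge0$.

We have $[M(hf)]_i=(Mh)_if_i+\sum_{j\ne i}|M_{ij}|h_j(f_i-f_j)$. Applying this identity also to $\min(f,f_i)$ gives

$$2[M(h\min(f,f_i))]_i-(Mx)_i=(Mh)_if_i+G_i(x)\ge G_i(x). \tag{A.4}$$

Let $r=\lceil\log_2p\rceil$, and let $0=\alpha_0\le\alpha_1\le\dots\le\alpha_{2^r}$ contain all the values of $f$. For a dyadic interval of integers $S=(l,l']\subseteq(0,2^r]$, put
$$\varphi_S(s)=\min(s,\alpha_{l'})-\min(s,\alpha_l),\qquad z_S=M(h\varphi_S(f)).$$
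Every signed sum of the $\varphi_S$ over the intervals of one length is 1-Lipschitz and vanishes at zero. Averaging (A.3) over independent signs gives $\sum_S\|z_S\|^2\le x^T\Omega x$ for each of the $r+1$ lengths.

Each interval $(0,l]$ is a disjoint union of at most $r+1$ dyadic intervals. By the Cauchy–Schwarz inequality,
$$\sum_i\max_l\,[M(h\min(f,\alpha_l))]_i^2\le(r+1)^2\,x^T\Omega x.$$
Together with (A.4), this proves Lemma 3. $\square$

We now convert this inequality into weights. Let $q$ range over the arrays with $q_{ij}>0$ and $\sum_{j\ne i}q_{ij}=1$ for each $i$. Let $Y$ range over the compact convex set $\{Y\succeq0:\mathrm{trace}(\Omega Y)=1\}$. The sum below is continuous, convex in $q$ and linear in $Y$. The minimax theorem (Sion 1958) and the Cauchy–Schwarz inequality give
$$\inf_q\max_Y\sum_{i\ne j}\frac{g_{ij}^TYg_{ij}}{q_{ij}}=\max_Y\sum_i\Big(\sum_{j\ne i}(g_{ij}^TYg_{ij})^{1/2}\Big)^2.$$
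For $x\sim N(0,Y)$, the last sum equals $\frac\pi2\sum_i(\mathbb E\,G_i(x))^2$. By Jensen's inequality and Lemma 3, it is at most $C\log^2p$. Hence some $q$ satisfies

$$\sum_{i\ne j}g_{ij}g_{ij}^T/q_{ij}\preceq C\log^2p\;\Omega. \tag{A.5}$$

Decompose $M$ by (A.2), keeping the diagonal remainder as $\Delta$. For $i<j$ with $M_{ij}\ne0$, put
$$a_{ij}=|M_{ij}|\left(\frac{h_j}{h_iq_{ij}}+\frac{h_i}{h_jq_{ji}}\right).$$
Then $a_{ij}w_{ij}w_{ij}^T=g_{ij}g_{ij}^T/q_{ij}+g_{ji}g_{ji}^T/q_{ji}$, so (A.5) gives $\|U\|\le C\log^2p$. On the other hand,
$$\frac{w_{ij}w_{ij}^T}{a_{ij}}\preceq\frac{2|M_{ij}|}{a_{ij}}\left(\frac{h_j}{h_i}\mathbf e_i\mathbf e_i^T+\frac{h_i}{h_j}\mathbf e_j\mathbf e_j^T\right)\preceq2q_{ij}\mathbf e_i\mathbf e_i^T+2q_{ji}\mathbf e_j\mathbf e_j^T,$$
so $\|V\|\le2$. Lemmas 1 and 2 give the result for M-matrices.

For general signs we use the doubling construction of Gremban (1996). Write $\Omega=\mathrm{diag}(\Omega)-R_++R_-$, where $R_\pm\ge0$ have disjoint supports. The matrix
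$$\widetilde\Omega=\begin{pmatrix}\mathrm{diag}(\Omega)-R_+&-R_-\\-R_-&\mathrm{diag}(\Omega)-R_+\end{pmatrix}$$
is orthogonally similar to $\bar\Omega\oplus\Omega$, so it is an M-matrix. Let $\widetilde E$ be the perturbation that Lemma 2 provides for it.

The isometry $Wx=(x,-x)/\sqrt2$ satisfies $\widetilde\Omega W=W\Omega$. Therefore $E=W^T\widetilde EW$ satisfies $\|\Omega^{-1/2}E\|\le\|\widetilde\Omega^{-1/2}\widetilde E\|$. Moreover, $\Omega^{1/2}+E=W^T(\widetilde\Omega^{1/2}+\widetilde E)W$ has at most $\mathrm{NZ}(\widetilde\Omega^{1/2}+\widetilde E)$ non-zero entries. Lemma 1 concludes the proof. $\square$

## Appendix B. Analytical Results: Lower Bounds

Throughout this appendix, $\Gamma$ is an arbitrary $\varepsilon$-approximate $k$-root of $\Omega$ with $\varepsilon\le1$. We put $\Theta=\Gamma^k$ and $E=\Gamma-\Omega^t$. From (2), any positive definite matrices $A$ and $B$ satisfy

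$$A^t-B^t=c_t\int_0^\infty u^t(A+u)^{-1}(A-B)(B+u)^{-1}\,du. \tag{B.1}$$

**Lemma 4.** *For all vectors $x,z$ and all $\mu>0$:*

*(i)* $|z^TEx|\le C\varepsilon\|x\|_\Omega\,\|z\|_\Omega^{t}\,\|z\|_{\Omega^{-1}}^{1-t}$;

*(ii) if $k<2$, then* $|z^TEx|\le C\varepsilon\|x\|_\Omega\,\|z\|_\Omega^{2t-1}\|z\|^{2-2t}$;

*(iii) if $k\le2$, then* $\|\Omega^{1/2-t}(\Gamma-\mu^t)x\|\le C\varepsilon\|x\|_\Omega+C\|(\Omega-\mu)x\|_{\Omega^{-1}}$.

*Proof of Lemma 4:* By (1), $|v^T(\Theta-\Omega)w|\le2\varepsilon\|v\|_\Omega\|w\|_\Omega$ and $\|(\Theta+u)^{-1}x\|_\Omega\le e\|x\|_\Omega/u$. Thus (B.1) gives
$$|z^TEx|\le C\varepsilon\|x\|_\Omega\int_0^\infty u^{t-1}\|(\Omega+u)^{-1}z\|_\Omega\,du.$$
The norm in the integral is at most each of $\|z\|_{\Omega^{-1}}$, $u^{-1/2}\|z\|$ and $u^{-1}\|z\|_\Omega$. Using the first and third bounds, and splitting the integral where they agree, gives (i). The second and third bounds give (ii).

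For (iii), note that $|y^t-\mu^t|\le y^{t-1}|y-\mu|$ for all $y>0$. Hence
$$\|\Theta^{1/2-t}(\Gamma-\mu^t)x\|\le\|(\Theta-\mu)x\|_{\Theta^{-1}}\le C\varepsilon\|x\|_\Omega+C\|(\Omega-\mu)x\|_{\Omega^{-1}}.$$
Finally, $\Omega^{1-2t}\preceq e\,\Theta^{1-2t}$ by the Löwner–Heinz inequality. $\square$

*Proof of Theorem 1(b) for $k>2$ and of Theorem 2(c):* Consider Model 1 with $\varepsilon\le1/2$. We may assume $m\ge2$. The condition number is at most $4/\delta$. Put $v=\mathbf 1/\sqrt m$ and $P=I-vv^T$, and let the subscript $12$ denote the upper right block.

The vectors $(v,v)$ and $(v,-v)$ are eigenvectors of $\Omega$ with eigenvalues $\delta$ and $3\delta$. Since $e^{-t/2}\Omega^t\preceq\Gamma\preceq e^{t/2}\Omega^t$ and $e<3$,
$$-2v^T\Gamma_{12}v\ge e^{-t/2}(3\delta)^t-e^{t/2}\delta^t\ge c\delta^t.$$
If $x=(v,0)$, or $x=(0,y)$ with $\|y\|=1$, then $\|x\|_\Omega^2=2\delta$. Jensen's inequality gives $x^T\Gamma x\le(x^T\Theta x)^t\le C\delta^t$. Therefore $\|\Gamma_{12}^Tv\|\le C\delta^t$.

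For a unit vector $z=(z_1,0)$ with $z_1\perp v$, we have $\|z\|_\Omega^2\le3$ and $\|z\|_{\Omega^{-1}}^2=z_1^T(L+3\delta/2)^{-1}z_1\le1/g$. Lemma 4(i) then yields
$$\|PE_{12}\|\le C\varepsilon\sqrt{\delta/g}.$$

Moreover, $(\Omega^t)_{12}=\alpha(L)$, where $\alpha(s)$ is the off-diagonal entry of the $t$-th power of $\begin{pmatrix}s+2\delta&-\delta\\-\delta&2\delta\end{pmatrix}$. If $\mu_+>\mu_-$ are the eigenvalues of this matrix, then
$$|\alpha(s)|=\delta\,\frac{\mu_+^t-\mu_-^t}{\mu_+-\mu_-}\le\delta\mu_+^{t-1}\le\delta/s,\qquad0<s\le1.$$

Put $B=\Gamma_{12}-\alpha(1)I$. Since the diagonal of $\Gamma$ has no zeros, $\mathrm{NZ}(B)\le\mathrm{NZ}(\Gamma)$. If $\delta\le\delta_0$, for a small constant $\delta_0\le1$ depending on $k$, we still have $|v^TBv|\ge c\delta^t$ and $\|B^Tv\|\le C\delta^t$. As in the usual trace bound for expanders,
$$c\,m^2\delta^{2t}\le\Big(\sum_{i,j}|B_{ij}|\Big)^2\le\mathrm{NZ}(B)\|B\|_F^2\le\mathrm{NZ}(\Gamma)\left(C\delta^{2t}+m\|PB\|^2\right). \tag{B.2}$$

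For Theorem 1(b), take the complete graph with $L=P$ and $g=1$, and let $\delta=4/\kappa$. Then $PB=PE_{12}$, and (B.2) gives $\mathrm{NZ}(\Gamma)\ge c\min\{m^2,\,m\kappa^{1-2t}/\varepsilon^2\}$.

For Theorem 2(c), let $L$ be one quarter of the Laplacian of a path, so that we may take $g=m^{-2}$. The graph of $\Omega$ is a path with one leaf attached to each vertex. Choose $\delta=\delta_0m^{-3/(1-2t)}$. Then $m\|PB\|^2\le Cm\delta/g\le C\delta^{2t}$, and (B.2) gives $\mathrm{NZ}(\Gamma)\ge cm^2$. $\square$

For Models 2 and 3, we fix $J$ and $\varepsilon$ and let $D\to\infty$. Put $\lambda_j=2^{-j}$ for $1\le j\le J$, and recall that $\delta=2^{-J-1}$.

For $0<\lambda\le1/2$, attach independent signs $\zeta_a$ of mean $1-\lambda$ to the edges of $H$. Define a random vector on $\mathcal G$ by $\xi^\lambda_\omega=\prod_{a\in\omega}\zeta_a$. Then
$$(L_{\mathcal G}\xi^\lambda)_\omega=\xi^\lambda_\omega\Big(1-\frac1D\sum_{a\ni v(\omega)}\zeta_a\Big).$$
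With the metric $\mathrm{dist}(\omega,\omega')=|\omega\triangle\omega'|$, it follows that

$$\mathbb E\,\xi^\lambda_\omega\xi^\lambda_{\omega'}=(1-\lambda)^{\mathrm{dist}(\omega,\omega')},\qquad\mathbb E\|\xi^\lambda\|^2_{L_{\mathcal G}}=\lambda N,\qquad\mathbb E\|(L_{\mathcal G}-\lambda)\xi^\lambda\|^2\le\frac ND. \tag{B.3}$$

The next lemma shows that a sparse row cannot respond differently to these vectors without producing noise on the smoothest of them.

**Lemma 5.** *Fix an integer $d\ge1$ and a number $b>0$. Let $i$ be a vertex of $\mathcal G$, and let $\gamma\in\mathbb R^N$ have at most $d$ non-zero entries, each of modulus at most $b$. Put*
$$\widehat\gamma(\lambda)=\mathbb E\left[\xi_i^\lambda\,\gamma^T\xi^\lambda\right],\qquad\nu^2=\delta^{-1}\min_{\beta\in\mathbb R}\mathbb E\left(\gamma^T\xi^\delta-\beta\xi_i^\delta\right)^2.$$
*Then, with an absolute constant $C$ and uniformly in $i$ and $\gamma$ as $D\to\infty$,*
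$$\sum_{j=1}^J\lambda_j^{-1/2}\,|\widehat\gamma(\lambda_j)-\widehat\gamma(\delta)|\le C\sqrt d\,\nu+o(1).$$

*Proof of Lemma 5:* We first reduce to a tree. Let $R=\lfloor D/(4d+4)\rfloor$. One of the $d+1$ annuli $\{lR<\mathrm{dist}(i,\cdot)\le(l+1)R\}$, $0\le l\le d$, misses the support of $\gamma$. Delete the entries of $\gamma$ beyond this annulus.

By (B.3), the covariances between the deleted coordinates and the remaining ones, including $i$, are at most $(1-\delta)^R=o(1)$. The minimizer $\beta=\widehat\gamma(\delta)$ has modulus at most $db$. Thus the deletion changes each value of $\widehat\gamma$ in the statement by $o(1)$, and it increases $\nu^2$ by at most $o(1)$. We may therefore assume that $\gamma$ is supported within distance $D/4$ of $i$.

For $\omega$ in this ball, $i\triangle\omega$ is a forest whose set of odd-degree vertices is $\{v(i)\}\triangle\{v(\omega)\}$. Hence it is a path starting at $v(i)$. By the girth condition, the ball is isometric to a tree rooted at $i$.

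Write $|v|$ for the depth of a vertex $v$ of this tree. Put $\rho=1-\delta$ and
$$f_v=\sum_w\gamma_w\rho^{|w|-|v|},$$
where $w$ runs over $v$ and its descendants. By telescoping,
$$\rho^{\mathrm{dist}(w,w')}=\rho^{|w|+|w'|}+(1-\rho^2)\sum_v\rho^{|w|+|w'|-2|v|},$$
where $v\ne i$ runs over the vertices common to the paths from $i$ to $w$ and to $w'$. Therefore $\mathbb E(\gamma^T\xi^\delta)^2=f_i^2+(1-\rho^2)\sum_{v\ne i}f_v^2$. Since $f_i=\widehat\gamma(\delta)$ and $1-\rho^2\ge\delta$,

$$\sum_{v\ne i}f_v^2\le\nu^2. \tag{B.4}$$

Next, $\gamma_v=f_v-\rho\sum_{w\text{ child of }v}f_w$. Substituting this into $\widehat\gamma(\lambda)=\sum_v\gamma_v(1-\lambda)^{|v|}$ gives
$$\widehat\gamma(\lambda)-\widehat\gamma(\delta)=-(\lambda-\delta)\sum_{v\ne i}f_v(1-\lambda)^{|v|-1}.$$
We have $\sum_j\lambda_j^{1/2}(1-\lambda_j)^{r-1}\le Cr^{-1/2}$ for $r\ge1$. Hence the sum in the lemma is at most $C\sum_{v\ne i}|f_v||v|^{-1/2}$.

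The function $f$ vanishes outside the subtree spanned by $i$ and the support of $\gamma$. Cut this subtree just below each support point and each branch point. Its non-root vertices split into at most $2d$ descending paths. Along each path, $f$ at a vertex is $\rho$ times $f$ at the next vertex. Thus $|f_v|$ is non-decreasing, while $|v|^{-1/2}$ is decreasing. On a path with $\ell$ vertices, Chebyshev's sum inequality gives
$$\sum|f_v||v|^{-1/2}\le\frac1\ell\Big(\sum|f_v|\Big)\sum_{r=1}^\ell r^{-1/2}\le2\Big(\sum f_v^2\Big)^{1/2}.$$
Summing over the paths, and using the Cauchy–Schwarz inequality and (B.4), proves Lemma 5. $\square$

*Proof of Theorem 1(b) for $k=2$:* Model 2 has condition number at most $6\cdot2^J$, so we can satisfy A2 with $J\ge c\log\kappa$. Write $\mathrm{NZ}(\Gamma)=\bar dN$. We may assume $\bar d\le J^2/\varepsilon^2$, so that $\bar d$ is bounded independently of $D$. The entries of $\Gamma$ are also bounded.

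For $\lambda\in\{\delta,\lambda_1,\dots,\lambda_J\}$, put
$$r_i(\lambda)^2=\lambda^{-1}\,\mathbb E\left[(\Gamma-\sqrt{\lambda+\delta}\,)\xi^\lambda\right]_i^2.$$
Lemma 4(iii) and (B.3) give $\sum_ir_i(\lambda)^2\le CN\varepsilon^2$ for large $D$. By Markov's inequality, some row $i$ has at most $4\bar d$ non-zero entries and satisfies both $r_i(\delta)\le C\varepsilon$ and $\sum_jr_i(\lambda_j)\le CJ\varepsilon$.

Let $\gamma$ be this row. Then $\nu\le r_i(\delta)$ and $|\widehat\gamma(\lambda)-\sqrt{\lambda+\delta}|\le\sqrt\lambda\,r_i(\lambda)$. Since $\lambda_j\ge2\delta$, we also have $\sqrt{\lambda_j+\delta}-\sqrt{2\delta}\ge\sqrt{\lambda_j}/5$. Lemma 5 yields
$$J/5-CJ\varepsilon\le C\varepsilon\sqrt{\bar d}+o(1).$$
For $\varepsilon\le\varepsilon_0$ and large $D$, this gives $\bar d\ge cJ^2/\varepsilon^2$. $\square$

*Proof of Theorem 1(b) for $1<k<2$:* Consider Model 3. If $Q=y^TK(0)y$, then $y_0^2\le Q/\delta$ and $y_j^2\le2^{j+1}(y_0^2+2^jQ)$. Hence $\lambda_{\min}(\Omega)\ge c4^{-J}$. Also $\lambda_{\max}(\Omega)\le\mathrm{trace}\,K(2)\le4$. We can therefore satisfy A2 with $J\ge c\log\kappa$. Write $\mathrm{NZ}(\Gamma)=\bar dN(J+1)$, where we may assume $\bar d\le J/\varepsilon^2$.

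Let $\mu$ be the smallest eigenvalue of $K(\delta)$. The test vector $(2^{j/2})_{j=0}^J$ shows that
$$\mu\le\frac{2\delta}{2^{J+1}-1}\le\frac23\,4^{-J}.$$
The associated eigenvector $y$ can thus be normalized by $y_0=1$, and $y_j=2^{j/2}/(1-4^j\mu)\le3\cdot2^{j/2}$ for $j\ge1$. In particular, $\mu\|y\|^2\le18\delta$. For $\lambda\ge\delta$, the vectors $x^\lambda=\xi^\lambda\otimes y$ satisfy

$$\mathbb E\|x^\lambda\|_\Omega^2\le18N\lambda,\qquad(\Omega-\mu)x^\delta=\left((L_{\mathcal G}-\delta)\xi^\delta\right)\otimes\mathbf e_0. \tag{B.5}$$

We first compute the response of the exact root. For $1\le j\le J$, put $\tau_j(s)=2^{j(2t-1)}(K(s)^ty)_j$. By (B.1),
$$\tau_j(\lambda)-\tau_j(\delta)=2^{j(2t-1)}c_t(\lambda-\delta)\int_0^\infty\frac{u^t}{\mu+u}\,[(K(\lambda)+u)^{-1}]_{j0}\,du.$$
The Schur complement formula gives
$$[(K(\lambda)+u)^{-1}]_{j0}=\frac{2^{-3j/2}}{4^{-j}+u}\left(\lambda+\delta+u+\sum_{l=1}^J\frac{2^{-l}u}{4^{-l}+u}\right)^{-1}>0.$$
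For $\lambda=\lambda_j$ and $4^{-j}\le u\le2\cdot4^{-j}$, the expression in parentheses is at most $C2^{-j}$, so this entry is at least $c2^{3j/2}$. Restricting the integral to these $u$ gives

$$\tau_j(\lambda_j)-\tau_j(\delta)\ge c\sqrt{\lambda_j}. \tag{B.6}$$

Next, we compare the rows of $\Gamma$ with this response. For $i\in\mathcal G$ and $1\le j\le J$, define
$$\gamma^{ij}_\omega=2^{j(2t-1)}\sum_{l=0}^J\Gamma_{(i,j),(\omega,l)}\,y_l,\qquad r_{ij}(\lambda)^2=\lambda^{-1}\,\mathbb E\left((\gamma^{ij})^T\xi^\lambda-\tau_j(\lambda)\xi_i^\lambda\right)^2.$$
The vector $\gamma^{ij}$ has no more non-zero entries than row $(i,j)$ of $\Gamma$, and its entries are bounded independently of $D$.

Every M-matrix satisfies $\Omega\preceq2\,\mathrm{diag}(\Omega)$, so $\Omega^{1-2t}\succeq(2\,\mathrm{diag}(\Omega))^{1-2t}$. The diagonal entry of $\Omega$ at $(i,j)$ is $4^{-j}$. Lemma 4(iii), (B.3) and (B.5) therefore give, for large $D$,

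$$\sum_{j=1}^J\sum_ir_{ij}(\delta)^2\le CN\varepsilon^2. \tag{B.7}$$

A unit vector $z$ supported on level $j$, that is, on the coordinates $(\cdot,j)$, has $\|z\|_\Omega=2^{-j}$. By Lemma 4(ii), level $j$ of $2^{j(2t-1)}Ex^\lambda$ has norm at most $C\varepsilon\|x^\lambda\|_\Omega$. Level $j$ of $2^{j(2t-1)}\Omega^tx^\lambda$ equals $\tau_j(L_{\mathcal G})\xi^\lambda$. Since $\tau_j$ is Lipschitz on $[0,2]$, (B.3) shows that this vector differs from $\tau_j(\lambda)\xi^\lambda$ by $o(N)$ in expected squared norm. Thus, for large $D$ and each $j$,

$$\sum_ir_{ij}(\lambda_j)^2\le CN\varepsilon^2. \tag{B.8}$$

Apply Markov's inequality over the $NJ$ pairs $(i,j)$. By (B.7) and (B.8), some $\gamma=\gamma^{ij}$ has at most $8\bar d$ non-zero entries and satisfies both $r_{ij}(\delta)\le C\varepsilon/\sqrt J$ and $r_{ij}(\lambda_j)\le C\varepsilon$.

For this vector, $\nu\le r_{ij}(\delta)$ and $|\widehat\gamma(\lambda)-\tau_j(\lambda)|\le\sqrt\lambda\,r_{ij}(\lambda)$. Keeping only the $j$-th term in Lemma 5 and using (B.6), we obtain
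$$c-C\varepsilon\le C\varepsilon\sqrt{\bar d/J}+o(1).$$
For $\varepsilon\le\varepsilon_0$ and large $D$, this gives $\bar d\ge cJ/\varepsilon^2$. $\square$

*Proof of Theorem 2(b):* In Model 4,
$$\Omega=\sum_{j=1}^J4^{-j}(P_{j-1}-P_j)+4^{-J-1}P_J,$$
so $\Omega$ is positive definite and hence an M-matrix. On each block of size $2^j$, let $\xi^j$ equal an independent symmetric random sign on the first half and the opposite sign on the second half. Then $\Omega\xi^j=4^{-j}\xi^j$.

Put $\beta_{ij}=\mathbb E[\xi^j_i(\Gamma\xi^j)_i]$. Lemma 4(iii) gives $\sum_i(2^j\beta_{ij}-1)^2\le C\varepsilon^2p$. For $\varepsilon\le\varepsilon_0$ and each $j<J$, at least half of the rows therefore have both $2^j\beta_{ij}$ and $2^{j+1}\beta_{i,j+1}$ in $[3/4,5/4]$. These rows satisfy $\beta_{ij}\ne\beta_{i,j+1}$.

Let $B_j(i)$ be the block of size $2^j$ containing $i$. If row $i$ vanishes on $B_{j+1}(i)\setminus B_{j-1}(i)$, then $\beta_{ij}$ and $\beta_{i,j+1}$ both equal $\sum_{l\in B_{j-1}(i)}\Gamma_{il}$. Thus at least half of the rows have a non-zero entry in this set. The sets are disjoint for distinct odd $j$, so $\mathrm{NZ}(\Gamma)\ge\lfloor J/2\rfloor\,p/2$. $\square$

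*Proof of Theorem 3:* Model 5 is positive definite, has dimension $p=m(r+1)$, and has at most five non-zero entries per row. The orthogonal substitution $x_l=F_l\cdots F_1y_l$ turns $\Omega$ into $T\otimes I_m$, where $T$ is tridiagonal. Hence the diagonal blocks of $\Omega^t$ are $(T^t)_{ll}I$, and
$$(\Omega^t)_{r0}=(T^t)_{r0}\,F_r\cdots F_1.$$
All entries of $F_r\cdots F_1$ have modulus $m^{-1/2}$.

Let $S=\{0,r\}$. As $\theta\to\infty$, the Schur complement of $T+u$ onto $S$ tends to $T_0+u$, where $T_0=r^{-1}\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. The $S\times S$ block of $T(T+u)^{-1}$ has norm at most $\min(1,2/u)$. By (2) and dominated convergence, $(T^t)_{SS}\to T_0^t$. The ratio of the off-diagonal to the diagonal entries of $T_0^t$ has modulus $(3^t-1)/(3^t+1)$. We can therefore fix $\theta$ so that
$$(T^t)_{00}(T^t)_{rr}\le C\,(T^t)_{r0}^2.$$

The Löwner–Heinz inequality gives $\pm E\preceq2\varepsilon\Omega^t$. Therefore $\|E_{r0}\|_F^2\le m\|E_{r0}\|^2\le C\varepsilon^2m\,(T^t)_{r0}^2$. Each zero of the block $\Gamma_{r0}$ contributes $(T^t)_{r0}^2/m$ to the left-hand side, so this block has at most $C\varepsilon^2m^2$ zeros. For $\varepsilon\le\varepsilon_0$, we obtain $\mathrm{NZ}(\Gamma)\ge m^2/2\ge cp^2/\log^2p$. $\square$
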